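# A Tight Generalization Bound of Product Embeddings under Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The downstream performance of product embeddings has been explained through their spectral alignment with the product relatedness measure. The existing bound for an $L$-Lipschitz loss carries an additive term $2L\sigma$, where $\sigma$ is the label noise level. This term does not decrease with the number of products $N$, and the bound covers only linear models. For convex losses, we prove that the excess loss is at most a universal constant times the misalignment term plus $L\sigma(\kappa+\sqrt{d/N})$. Here $d$ is the embedding dimension, and $\kappa\in[0,1]$ measures a bias of the loss that vanishes for all symmetric regression losses. The result needs no curvature of the loss and no condition on the embedding, and we give a matching lower bound. Up to a logarithmic factor, it extends to every model of finite pseudo-dimension, including ReLU networks. For symmetric regression losses, we keep the alignment term exactly and replace $2L\sigma$ by essentially $L\sigma\sqrt{\pi d/N}$.

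**Keywords:** Representation learning; Spectral alignment; Label noise; Machine learning theory

## 1 Introduction

In e-commerce, one set of product embeddings usually serves many downstream tasks, and the labels of those tasks come from noisy user feedback. A catalog also has far more products than the embedding has dimensions. A model trained on the embedding should therefore average most of the noise away, and a useful guarantee should reflect this.

Xu, Ruan, Korpeoglu, Kumar and Achan [16] bound the cost of replacing the product relatedness matrix by an embedding. Their bound adds a constant, equal to $2L\sigma$ in their proof, to a spectral misalignment term. May, Zhang, Dao and Ré [13] had obtained the same form of bound for compressed word embeddings. Once $\sigma$ exceeds half the root-mean-square label, the bound is weaker than the trivial guarantee for always predicting zero, even if the embedding is perfectly aligned. Xu et al. also leave nonlinear downstream models as an open question.

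We address three questions: 1. which part of the noise term is unavoidable; 2. how fast the rest vanishes; 3. whether the answer extends beyond linear models. The first key result shows that Gaussian label noise gives every admissible loss the regularity needed for fast rates, up to an error governed by one number, the *score bias*. The second key result turns this regularity into a generalization bound of optimal order.

In practice, the results mean that spectral alignment remains informative when the noise is much larger than the signal in a single label, provided that the loss has small score bias. Our contributions are the following.

- We prove a generalization bound that is optimal up to a universal constant, jointly in the misalignment, noise level, score bias and dimension.
- We extend the bound to nonlinear and nonconvex model classes.
- We give explicit constants for regression losses, through an oracle inequality with remainder $\sqrt{\pi/2}\,L\sigma d/N$ that holds for every embedding.

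## 2 Background and Related Work

The letters $c,C$ denote positive universal constants that may change between occurrences. Table 1 collects the other notation.

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Number of products and embedding dimension, $1\le d\le N$ |
| $\mathbf X$, $\mathbf Z$ | Relatedness (or feature) matrix and embedding matrix, one row per product |
| $\mathrm{col}(\mathbf Z)$, $\mathbf U(Z)$ | Column space of $\mathbf Z$, and an orthonormal basis of it |
| $\mathcal F\subseteq\mathbb R^N$ | Prediction vectors of the downstream model; $\mathrm{col}(\mathbf Z)$ for the linear model |
| $\partial\phi(t,y)$ | Right derivative of the loss in the prediction $t$ |
| $H(x)$, $x_\pm$, $\Phi$ | $\min\{x^2,\lvert x\rvert\}$, $\max\{\pm x,0\}$, and the standard normal distribution function |

*Table 1: Notations.*

The training labels are $\mathbf y=\mathbf y_0+\boldsymbol\epsilon$, where $\boldsymbol\epsilon\sim\mathcal N(0,\sigma^2\mathbf I)$ and $\sigma>0$. We call a loss $\phi(t,y)$ *admissible* if it is $L$-Lipschitz in each argument, convex in $t$, and minimized over $t$ at $t=y$. These hypotheses are all assumed in [13, Theorem 2]. The proof in [16] uses the first and the third, and Section 5 shows that our improvement is false without the second.

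Let $\hat{\mathbf t}$ be a measurable minimizer of $\sum_i\phi(t_i,y_i)$ over $\mathcal F$, assumed to exist as in [13, 16]. The excess loss on the clean labels and the approximation error are
$$
\mathcal E=\frac1N\,\mathbb E_{\boldsymbol\epsilon}\sum_i\big[\phi(\hat t_i,y_{0,i})-\phi(y_{0,i},y_{0,i})\big],
\qquad
\rho=\inf_{\mathbf t\in\mathcal F}\frac{\|\mathbf t-\mathbf y_0\|_2}{\sqrt N}.
$$

In the average-case setting of [16], $\mathbf y_0=\mathbf U(X)\boldsymbol\theta$ with $\boldsymbol\theta\sim\mathcal N(0,\Sigma)$. Write $\mathcal L(\mathbf Z)$ and $\mathcal L(\mathbf X)$ for the clean-label losses of the models trained on $\mathbf Z$ and $\mathbf X$. No prediction beats the clean label, so $\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)\le\mathcal E$. If $\mathcal F\supseteq\mathrm{col}(\mathbf Z)$, then $N\,\mathbb E\rho^2\le\operatorname{tr}\Sigma-\|\mathbf U(Z)^\top\mathbf U(X)\Sigma^{1/2}\|_F^2$, and hence
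$$
\mathbb E_{\boldsymbol\theta}\,\rho\le\bar\rho:=\Big\{\big(\operatorname{tr}\Sigma-\lambda_{\min}(\Sigma)\,\|\mathbf U(X)^\top\mathbf U(Z)\|_F^2\big)/N\Big\}^{1/2}.\tag{1}
$$
For the linear model, the result of [13, 16] is
$$
\mathbb E[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)]\le L\bar\rho+2L\sigma.\tag{2}
$$
To our knowledge, (2) is still the best bound for general admissible losses. May et al. also compute the risk of least squares exactly, but that formula does not describe a model trained with $\phi$.

Fast rates for convex Lipschitz losses are known under further assumptions. Alquier, Cottet and Lecué [1] assume a Bernstein condition. Chinot, Lecué and Lerasle [6] localize that condition, and analyze empirical risk minimization for sub-Gaussian designs. D'Orsi, Novikov and Steurer [7] treat the Huber loss for well-spread designs.

The closest result without design assumptions is due to Madrid Padilla and Chatterjee [12, Theorem 7]. They control the error of quantile regression over a convex set containing the true quantiles, which covers the absolute loss with $\rho=0$. We borrow the error measure $H$ from them. Our setting also has to accommodate misaligned embeddings, losses that are flat or biased, and nonconvex models.

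## 3 Properties of the Loss Function under Label Noise

Training on noisy labels can be systematically wrong only if the noise pushes the prediction away from the clean label on average. We measure this effect by the standardized mean of the score.

**Definition 1.** With $\epsilon\sim\mathcal N(0,\sigma^2)$ and $0/0=0$, the *score bias* of $\phi$ is
$$
\kappa=\sup_{y\in\mathbb R}\frac{|\mathbb E\,\partial\phi(y,y+\epsilon)|}{\{\mathbb E\,\partial\phi(y,y+\epsilon)^2\}^{1/2}}\in[0,1].
$$

The score bias does not depend on the embedding, and it is small for the usual losses.

**Claim 1.** *If $\phi(t,y)=\psi(t-y)$ with $\psi$ even, convex and Lipschitz, then $\kappa=0$. For the logistic loss $\phi(t,y)=\log(1+e^t)-t/(1+e^{-y})$, we have $\kappa\le\sigma/2$.*

The first case includes the absolute, Huber, log-cosh and $\varepsilon$-insensitive losses. All proofs are in the appendix.

Replacing $\phi(t,y)$ by $\phi(\sigma t,\sigma y)/(L\sigma)$ reduces the problem to $L=\sigma=1$ and preserves $\kappa$. In these units, fix a clean label $y$ and define
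$$
f(u,x)=\phi(y+u,y+x)-\phi(y,y+x),\qquad \delta(u)=f(u,0),\qquad h(u)=\mathbb E f(u,\epsilon).
$$
A prediction error $u$ thus costs $\delta(u)$ on the clean label and $h(u)$ on a noisy label.

**Lemma 1.** *Let $\phi$ be admissible with $L=\sigma=1$, and put $Q(u)=h(u)_++\kappa^2$. For all $y$ and $u$,*
$$
-C\kappa^2\le h(u)\le u^2+\kappa^2,\qquad \mathbb E H\big(f(u,\epsilon)\big)+H\big(\delta(u)\big)\le C\,Q(u).
$$

The last inequality bounds the fluctuation of the excess loss by its mean, which is a Bernstein-type condition. It also converts noisy-label loss into clean-label loss.

A union bound based on Lemma 1 loses a logarithm. For convex models we remove it with the next lemma. Its hypothesis is a form of the central condition [9]. Its proof uses the volume-shrinking argument of Blum and Kalai [4], also used in [11].

**Lemma 2.** *Let $K$ be a convex set of dimension at most $d$. Let $G$ be a random convex function on $K$, uniformly bounded on bounded sets, and let $F$ be a deterministic continuous function on the ambient space. Suppose that for some $\lambda\in(0,1]$, $a\ge0$ and all $\mathbf u\in K$,*
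$$
\mathbb EG(\mathbf u)\le F(\mathbf u)+a,\qquad \mathbb Ee^{-\lambda G(\mathbf u)}\le e^{-\lambda F(\mathbf u)/4+a}.
$$
*Then $\mathbb E\inf_KG\ge-2(d+a)/\lambda$.*

## 4 The Generalization Bound under Label Noise

The *pseudo-dimension* of $\mathcal F$ is the VC dimension of the sets $\{(i,s):t_i>s\}$, $\mathbf t\in\mathcal F$. It is at most $d$ for any subset of a $d$-dimensional linear space [2].

**Theorem 1.** *Let $\phi$ be admissible and let $\mathbf y_0\in\mathbb R^N$ be arbitrary.*

*(a) If $\mathcal F$ is $\mathrm{col}(\mathbf Z)$ or any convex subset of it, then*
$$
\mathcal E\le CL\Big(\rho+\sigma\kappa+\sigma\sqrt{d/N}\Big).
$$

*(b) If $\mathcal F$ is any class of pseudo-dimension at most $D$, where $1\le D\le N$, then*
$$
\mathcal E\le CL\Big(\rho+\sigma\kappa+\sigma\sqrt{D\log(eN/D)/N}\Big).
$$

*In particular, for the linear model in the average-case setting,*
$$
\mathbb E[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)]\le CL\Big(\bar\rho+\sigma\kappa+\sigma\sqrt{d/N}\Big).\tag{3}
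$$

Since $\kappa\le1$ and $d\le N$, the bound (3) is never of larger order than (2). When $\kappa=0$, the noise level that it tolerates is larger by a factor of order $\sqrt{N/d}$.

Part (b) answers the question of [16] about more general models. By (1), every class containing the linear predictors inherits the alignment term $\bar\rho$. ReLU networks with $w$ weights and $\ell$ layers are an example, with $D=O(w\ell\log w)$ [3]. Global optimization is not needed. The proof applies to any trained network whose training loss is at most that of the best linear model, with $\rho$ measured from $\mathrm{col}(\mathbf Z)$.

**Remark 1 (Logistic loss).** The proof needs $\phi(t,\cdot)$ to be Lipschitz only for $t$ in an interval containing all predictions and all points $y_{0,i}\pm\sigma$. Theorem 1 therefore covers the logistic loss when predictions and clean labels lie in $[-B,B]$, the bounded case considered in [16], with $L=\max\{1,(B+\sigma)/4\}$. By Claim 1, the non-vanishing term falls from $2L\sigma$ to $O(L\sigma^2)$.

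We have not optimized the constant in Theorem 1. For regression losses, a different argument gives explicit constants.

**Theorem 2.** *Let $\phi(t,y)=\psi(t-y)$ be admissible, let $\mathcal F=\mathrm{col}(\mathbf Z)$, and let $\hat{\mathbf t}$ be the minimizer of least Euclidean norm. Put $\mathcal R(\mathbf t)=N^{-1}\sum_i\mathbb E\psi(t_i-y_i)$ for fixed $\mathbf t$. For every $\mathbf Z$ and $\mathbf y_0$,*
$$
\mathbb E\,\mathcal R(\hat{\mathbf t})\le\inf_{\mathbf t\in\mathcal F}\mathcal R(\mathbf t)+\sqrt{\frac\pi2}\,\frac{L\sigma d}{N}.\tag{4}
$$
*If $\psi$ is also even, then*
$$
\mathcal E\le L\rho+L\sigma\sqrt{\frac{\pi d}{N}\Big(1+\frac d{2N}\Big)}.\tag{5}
$$
*The right side of (5), with $\bar\rho$ in place of $\rho$, also bounds $\mathbb E[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)]$.*

The proof combines replace-one stability [5] with the degrees of freedom of Stein and Efron [15, 8]. Giessing and He [10] study the related optimism of misspecified quantile regression asymptotically.

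The bound (5) is strictly smaller than (2) whenever $d\le0.88N$. At the scale of the public experiment in [16], $N\approx50{,}000$ and $d=32$, the noise term drops from $2L\sigma$ to about $0.045L\sigma$.

## 5 Optimality of the Bound

**Claim 2.** *Fix $L,\sigma>0$.*

*(a) There is a universal $d_0$ with the following property. For every $d\ge d_0$, every multiple $N$ of $2d$, every $\bar\rho\ge0$ and every $\kappa\in[0,1/\sqrt5]$, there are $\mathbf X,\mathbf Z,\Sigma$ and an admissible loss with these parameters such that*
$$
\mathbb E[\mathcal L(\mathbf Z)-\mathcal L(\mathbf X)]\ge cL\Big(\bar\rho+\sigma\kappa+\sigma\sqrt{d/N}\Big).
$$

*(b) Let $\phi$ be admissible with $\kappa>0$, and suppose that $y$ is the only minimizer of $\phi(\cdot,y)$ for each $y$. Then there are linear problems with $d=1$ and $\rho=0$ for which $\liminf_{N\to\infty}\mathcal E>0$.*

*(c) For every $N$ there are a linear problem with $d=1$, $\rho=0$ and a loss with $\kappa=0$, admissible except for convexity, such that $\mathcal E\ge cL\sigma$.*

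Part (a) shows that the three terms of (3) are needed simultaneously. Together with Theorem 1, part (b) gives a dichotomy for each admissible loss with unique minimizers: the effect of label noise vanishes for all perfectly aligned embeddings as $d/N\to0$ if and only if $\kappa=0$.

## 6 Conclusion

We have determined the worst-case order of the downstream error of product embeddings for convex Lipschitz losses. It consists of the spectral misalignment, an estimation error that vanishes with the catalog size, and a bias that belongs to the loss. The same decomposition holds for nonlinear models, up to a logarithm. As in [16], we assume a fixed catalog and Gaussian label noise, and we take the alignment of the trained embedding as given.

## References

[1] P. Alquier, V. Cottet, G. Lecué. Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions. arXiv:1702.01402.

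[2] M. Anthony, P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[3] P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.

[4] A. Blum, A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 1999.

[5] O. Bousquet, A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[6] G. Chinot, G. Lecué, M. Lerasle. Robust statistical learning with Lipschitz and convex loss functions. arXiv:1810.01090.

[7] T. d'Orsi, G. Novikov, D. Steurer. Consistent regression when oblivious outliers overwhelm. arXiv:2009.14774.

[8] B. Efron. The estimation of prediction error: covariance penalties and cross-validation. *JASA*, 2004.

[9] T. van Erven, P. Grünwald, N. Mehta, M. Reid, R. Williamson. Fast rates in statistical and online learning. *JMLR*, 2015.

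[10] A. Giessing, X. He. On the predictive risk in misspecified quantile regression. *Journal of Econometrics*, 2019.

[11] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[12] O. H. Madrid Padilla, S. Chatterjee. Risk bounds for quantile trend filtering. arXiv:2007.07472.

[13] A. May, J. Zhang, T. Dao, C. Ré. On the downstream performance of compressed word embeddings. *NeurIPS*, 2019.

[14] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory A*, 1972.

[15] C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

[16] D. Xu, C. Ruan, E. Korpeoglu, S. Kumar, K. Achan. Theoretical understandings of product embedding for e-commerce machine learning. *WSDM*, 2021.

## A Proofs

From Section A.2 onward we take $L=\sigma=1$.

### A.1 Proof for Claim 1

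If $\psi$ is even, then $\psi'$ is odd almost everywhere, so $\mathbb E\psi'(-\epsilon)=0$.

For the logistic loss, the score is $\xi(\epsilon)=\frac12[\tanh(y/2)-\tanh((y+\epsilon)/2)]$. Let $\xi_{\rm e}$ and $\xi_{\rm o}$ be its even and odd parts in $\epsilon$. The addition formula for $\tanh$ gives $\xi_{\rm e}=-\tanh(y/2)\tanh(\epsilon/2)\,\xi_{\rm o}$. Hence
$$
|\mathbb E\xi|=|\mathbb E\xi_{\rm e}|\le\tfrac12\mathbb E|\epsilon\,\xi_{\rm o}|\le\tfrac\sigma2(\mathbb E\xi_{\rm o}^2)^{1/2}\le\tfrac\sigma2(\mathbb E\xi^2)^{1/2}.\qquad\square
$$

### A.2 Proof for Lemma 1

Let $g(s,x)=\partial\phi(y+s,y+x)$, so that $f(u,x)=\int_0^ug(s,x)\,ds$. Write $\mathbb E_s$ for expectation over $x\sim\mathcal N(s,1)$. We use three facts.

- **(F1)** $|g|\le1$, and $g$ is nondecreasing in $s$. Also $g(s,x)\ge0$ for $s\ge x$, and $g(s,x)\le0$ for $s<x$. In particular, $f(u,x)\ge-|x|$.
- **(F2)** $f(u,\cdot)$ is 2-Lipschitz. In particular, $|f(u,x)-\delta(u)|\le2|x|$.
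- **(F3)** $|\mathbb E_sg(s,x)|\le\kappa\{\mathbb E_sg(s,x)^2\}^{1/2}$ for every $s$.

Taking limits from the left shows that (F3) also holds for left derivatives. By reflecting both arguments of $\phi$, we may therefore assume $u>0$.

The densities of $\mathcal N(0,1)$ and $\mathcal N(s,1)$ are at $L^1$ distance at most $|s|$. Thus $|\mathbb Eg(s,\epsilon)|\le\kappa+|s|$, and integration gives $h(u)\le u^2+\kappa^2$.

For the remaining bounds, put
$$
\xi(x)=g(0,x),\qquad V=\mathbb E\xi(\epsilon)^2,\qquad W=\mathbb E\big[|\xi(\epsilon)|\min\{|\epsilon|,1\}\big].
$$

**Step 1: $V\le C(W+\kappa^2)$.** Let $\gamma=\max\{\delta(1),\delta(-1)\}\le1$. Convexity gives $-f(-1,x)\le\xi(x)\le f(1,x)$, so $|\xi(x)|\le\gamma+2|x|$ by (F2). On $|x|\ge\gamma$ we get $|\xi(x)|\le3\min\{|x|,1\}$. The complement has probability at most $\gamma$, and $|\xi|\le3\gamma$ there. Therefore
$$
V\le3W+9\gamma^3.
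$$

Let $P=\mathbb E_1g(1,x)_+$ and $M=\mathbb E_1g(1,x)_-$. By (F3), $P-M\le\kappa\sqrt{P+M}$, so $P\le3M+\kappa^2$. Since $g(1,x)\ge f(1,x)\ge\delta(1)-2|x|$, we have $P\ge c\,\delta(1)^2$. By (F1), $g(1,x)_-\le|\xi(x)|\mathbf 1\{x>1\}$. Hölder's inequality and $|\xi|\le1$ then give
$$
M\le\mathbb E\big[|\xi(\epsilon)|\mathbf 1\{\epsilon>1\}e^{\epsilon-1/2}\big]\le CW^{2/3}.
$$
Hence $\delta(1)^2\le C(W^{2/3}+\kappa^2)$. The same argument at $s=-1$, applied to $-g(-1,x)\ge f(-1,x)$, bounds $\delta(-1)^2$. So $\gamma^3\le C(W+\kappa^3)$, which proves the step.

**Step 2: tilting the noise.** For $s\in(0,1]$, define
$$
\Delta(s)=\mathbb E[g(s,\epsilon)-\xi(\epsilon)]\ge0,\qquad T(s)=\mathbb E\big|g(s,\epsilon)(1-e^{s\epsilon})\big|.
$$
We drop the argument $s$ when it is clear. By (F1), $g(s,x)(1-e^{sx})\ge0$ unless $x\in(0,s]$. On that interval, $0\le g\le g-\xi$ and $e^{sx}-1\le2$. Thus
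$$
T\le\mathbb E[g(1-e^{s\epsilon})]+4\Delta=\mathbb E\xi+5\Delta-\mathbb E[ge^{s\epsilon}].
$$
Fact (F3) gives $|\mathbb E\xi|\le\kappa\sqrt V$ and $|\mathbb E[ge^{s\epsilon}]|\le2\kappa\{\mathbb E[g^2e^{s\epsilon}]\}^{1/2}$. Moreover, $\mathbb E[g^2e^{s\epsilon}]\le\mathbb Eg^2+T\le V+2\Delta+T$. Using $2\kappa\sqrt T\le T/2+2\kappa^2$ and Step 1, we obtain
$$
T\le C(\Delta+\kappa\sqrt W+\kappa^2).
$$
Since $|1-e^{sx}|\ge\frac s2\min\{|x|,1\}$, we also have $W\le\Delta+2T/s$. Therefore $s^2W\le C(s\Delta+\kappa s\sqrt W+\kappa^2)$. Absorbing the middle term into the left side and substituting back gives
$$
s^2(V+W)+sT(s)\le C\big(s\Delta(s)+\kappa^2\big).\tag{6}
$$

**Step 3: the case $u\le2$.** Let $B(x)=f(u,x)-u\xi(x)\in[0,4]$. Then
$$
b(u):=\mathbb EB(\epsilon)=\int_0^u\Delta(s)\,ds\ge\tfrac u2\Delta(u/2).
$$
By (6) at $s=u/2$, we have $u^2V\le C(b(u)+\kappa^2)$. Hence
$$
|h(u)-b(u)|=u|\mathbb E\xi|\le\kappa u\sqrt V\le b(u)/2+C\kappa^2.
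$$
It follows that $h(u)\ge-C\kappa^2$ and $b(u)\le CQ(u)$. Then $\mathbb Ef(u,\epsilon)^2\le2u^2V+8b(u)\le CQ(u)$.

For $x>0$ we have $\xi(x)\le0$, so $B(x)\ge(\delta(u)-2x)_+$. Integrating gives $H(\delta(u))\le Cb(u)\le CQ(u)$.

**Step 4: the case $u>2$.** By (F1),
$$
f(u,x)_-\le\int_0^{x_+}g(s,x)_-\,ds\le|\xi(x)|\min\{|x|,1\}+|g(1,x)|\,x_+.
$$
Take expectations, and use $x_+\le|1-e^x|$, (6), $\Delta(1)\le b(2)$ and Step 3:
$$
\mathbb Ef(u,\epsilon)_-\le W+T(1)\le CQ(2)\le CQ(u).
$$
The last inequality holds because $h$ is convex and $h(0)=0$. If $h(u)<0$, this gives $h(u)\ge-C\kappa^2$. In all cases, $\mathbb E|f|=h+2\mathbb Ef_-\le CQ(u)$. Finally, $H(f)\le|f|$ and $\mathbb E|f|\ge\mathbb E(\delta(u)-2|\epsilon|)_+\ge cH(\delta(u))$. $\square$

### A.3 Proof for Lemma 2

By monotone convergence we may assume that $K$ is bounded. Integrals are taken with respect to Lebesgue measure on its affine hull. For $\mathbf v\in K$, restrict the integral to $\frac34\mathbf v+\frac14K\subseteq K$ and use convexity:
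$$
\int_Ke^{-\lambda G}\ge4^{-d}e^{-3\lambda G(\mathbf v)/4}\int_Ke^{-\lambda G/4}.
$$
Optimizing over $\mathbf v$ gives
$$
-\tfrac{3\lambda}4\inf_KG\le d\log4+\log\int_Ke^{-\lambda G}-\log\int_Ke^{-\lambda G/4}.
$$
Let $I=\int_Ke^{-\lambda F/4}$. By Jensen's inequality, $\mathbb E\log\int_Ke^{-\lambda G}\le\log I+a$. Jensen's inequality under the density $e^{-\lambda F/4}/I$ gives $\mathbb E\log\int_Ke^{-\lambda G/4}\ge\log I-\lambda a/4$. Thus $-\frac{3\lambda}4\mathbb E\inf_KG\le d\log4+\frac54a$, which implies the statement. $\square$

### A.4 Proof for Theorem 1

Let $f_i,\delta_i,h_i$ be the functions of Section 3 at $y=y_{0,i}$. Put $\mathcal U=\mathcal F-\mathbf y_0$ and $\hat{\mathbf u}=\hat{\mathbf t}-\mathbf y_0$, so that $N\mathcal E=\mathbb E\sum_i\delta_i(\hat u_i)$.

Fix $\mathbf u^*\in\mathcal U$. It suffices to prove the bounds with $\rho=\|\mathbf u^*\|_2/\sqrt N$ and then take the infimum. We use only that the training loss at $\hat{\mathbf u}$ is at most that at $\mathbf u^*$. By Lemma 1,
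$$
\mathbb E\sum_if_i(\hat u_i,\epsilon_i)\le\sum_ih_i(u_i^*)\le N(\rho^2+\kappa^2).\tag{7}
$$
Using $h_i(u)\le|u|$ instead, together with (F2), recovers the bound of [13, 16]:
$$
\mathcal E\le\rho+2.\tag{8}
$$

**Step 1: exponential moments.** Let $\chi$ be 2-Lipschitz with $|\chi(0)|\le20$. We claim that for $0<\lambda\le1/4$,
$$
\mathbb Ee^{-\lambda\chi(\epsilon)}\le1-\lambda\mathbb E\chi+C\lambda^2\,\mathbb EH(\chi).\tag{9}
$$
By Taylor's theorem, it suffices to show $\mathbb E[\chi^2e^{|\chi|/4}]\le C\,\mathbb EH(\chi)$. This holds pointwise where $|\chi|\le3$. Where $|\chi(x)|>3$, put $x'=x-\operatorname{sgn}x$. Then $H(\chi(x'))\ge1$ and $\chi(x)^2e^{|\chi(x)|/4}\le Ce^{|x|}$. Since $e^{|x|}\Phi'(x)=e^{1/2}\Phi'(x')$ for $x\ne0$, a change of variables on each half-line proves (9).

By Lemma 1, we can fix a universal $\lambda\le1/4$ for which the constant in (9) satisfies
$$
C\lambda^2\,\mathbb EH(f(u,\epsilon))\le\lambda Q(u)/2\quad\text{for all }u.\tag{10}
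$$
We will also use $Q\le h+C\kappa^2$, $|h-\delta|\le2$, and $\mathbb Ee^{\lambda(2|\epsilon|-4)}\le1$. The last inequality follows from $\mathbb Ee^{|\epsilon|/2-1}\le2e^{-7/8}<1$ and Jensen's inequality.

**Step 2: discretizing one coordinate.** Let $\eta=D/N$. We partition the $u$-axis into at most $C/\eta$ intervals $J$, each satisfying
$$
\mathbb E\exp\Big(\lambda\sup_{u\in J}\big[h(u)/2-f(u,\epsilon)\big]\Big)\le e^{C(\kappa^2+\eta)}.\tag{11}
$$
The set $\{\delta>20\}$ consists of at most two intervals. On them, $h/2-f\le1-\delta/2+2|\epsilon|\le2|\epsilon|-4$, so (11) holds.

Next consider the measure $\nu(ds)=\mathbb E|g(s,\epsilon)|\,ds$. By (F1), $|\int_0^u|g(s,x)|\,ds|\le f(u,x)+2|x|$. The interval $\{\delta\le20\}$ therefore has $\nu$-mass at most 48. Cut it into at most $\lceil48/\eta\rceil$ intervals of mass at most $\eta$.

For one such $J$, choose $v\in J$ and let $\chi(x)=\inf_{u\in J}f(u,x)$. This function is 2-Lipschitz, with $\chi(0)\in[0,20]$. Moreover, $\mathbb E|\chi-f(v,\epsilon)|\le\eta$ and $\sup_Jh\le h(v)+\eta$. Since $H$ is 2-Lipschitz, (9) and (10) give
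$$
\mathbb Ee^{-\lambda\chi}\le1-\lambda h(v)/2+C(\kappa^2+\eta),
$$
and (11) follows.

**Step 3: proof of (b).** Sauer's lemma [14] states that a class of VC dimension at most $D$ has at most $(em/D)^D$ traces on $m\ge D$ points. The sets $\{(i,s):t_i\ge s\}$ also have VC dimension at most $D$, as one sees by lowering the thresholds slightly. Hence, if each coordinate axis is cut into at most $k$ intervals, then
$$
\mathcal U\text{ meets at most }(eNk/D)^{2D}\text{ of the product cells.}\tag{12}
$$
Let $\Lambda=D\log(eN/D)$. For the partitions of Step 2, the number in (12) is at most $e^{C\Lambda}$. We combine independence, (11), and the inequality $\mathbb E\max_jA_j\le\lambda^{-1}\log\sum_j\mathbb Ee^{\lambda A_j}$ to get
$$
\mathbb E\sum_i\big[h_i(\hat u_i)/2-f_i(\hat u_i,\epsilon_i)\big]\le C(N\kappa^2+\Lambda).
$$
With (7) and Lemma 1, this gives
$$
\mathbb E\sum_iH(\delta_i(\hat u_i))\le C(N\rho^2+N\kappa^2+\Lambda).\tag{13}
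$$
If $\rho+\kappa+\sqrt{\Lambda/N}\le1$, part (b) follows from $\delta\le\sqrt{H(\delta)}+H(\delta)$ and Jensen's inequality. Otherwise it follows from (8).

**Step 4: the products with nearly clean labels.** For (a), take $D=d$ and $\tau=\rho+\kappa+\sqrt{d/N}$. By (8), we may assume $\tau\le1$. Let $S=\{i:|\epsilon_i|\le\tau\}$. We show that
$$
\mathbb E\sum_{i\in S}\delta_i(\hat u_i)\le CN\tau^2.\tag{14}
$$
Define $\tilde f(u,x)=(1-\frac12\mathbf 1\{|x|\le\tau\})f(u,x)$, which is convex in $u$. We have $\tau/2\le\mathbb P(|\epsilon|\le\tau)\le\tau$. Since $f\ge-|x|$, it follows that $\mathbb E\tilde f\le h+\tau^2$. We claim that also
$$
\mathbb Ee^{-\lambda\tilde f(u,\epsilon)}\le e^{-\lambda h(u)/4+C\tau^2}.\tag{15}
$$

If $\delta(u)>20$, then $\tilde f\ge\delta/2-2|\epsilon|$. So $h/4-\tilde f\le2|\epsilon|-4$, and (15) holds.

If $\delta(u)\le20$, use $e^{-z/2}-e^{-z}\le z_+$ with (9) and (10):
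$$
\mathbb Ee^{-\lambda\tilde f}\le\mathbb Ee^{-\lambda f}+\lambda\tau(\delta+2\tau)\le1-\lambda h+\lambda Q/2+\lambda\tau\delta+2\lambda\tau^2.
$$
In this range Lemma 1 gives $\delta\le C\sqrt Q$, so $\tau\delta\le Q/4+C\tau^2$. Since $Q\le h+C\tau^2$, we obtain (15).

Apply Lemma 2 with $K=\mathcal U$, $G(\mathbf u)=\sum_i\tilde f_i(u_i,\epsilon_i)$, $F(\mathbf u)=\sum_ih_i(u_i)$ and $a=CN\tau^2$. As $d\le N\tau^2$, it gives $\mathbb EG(\hat{\mathbf u})\ge-CN\tau^2$. Subtracting this from (7) yields $\mathbb E\sum_{i\in S}f_i(\hat u_i,\epsilon_i)\le CN\tau^2$. On $S$ we have $\delta_i\le f_i+2\tau$, and $\mathbb E|S|\le N\tau$. This proves (14).

**Step 5: from $S$ to all products.** Fix $r>0$. By (12), at most $e^{C\Lambda}$ sets have the form $A=\{i:\delta_i(u_i)>r\}$ with $\mathbf u\in\mathcal U$. Each fixed set satisfies $\mathbb Ee^{-|A\cap S|}\le e^{-\tau|A|/4}$. Therefore
$$
\mathbb E\max_A\big(\tfrac\tau4|A|-|A\cap S|\big)\le C\Lambda.
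$$
Apply this to the set given by $\hat{\mathbf u}$, and integrate over $r\in(0,\sqrt\tau)$. Using (14) and $\Lambda\le CN(d/N)^{3/4}\le CN\tau^{3/2}$, we get
$$
\mathbb E\sum_i\min\{\delta_i(\hat u_i),\sqrt\tau\}\le\frac C\tau\big(N\tau^2+\sqrt\tau\,\Lambda\big)\le CN\tau.
$$
For the remainder, $(\delta-\sqrt\tau)_+\le H(\delta)/\sqrt\tau$, so (13) gives $\mathbb E\sum_i(\delta_i(\hat u_i)-\sqrt\tau)_+\le CN\tau$. Adding the two bounds proves (a), and (3) follows from (1). $\square$

### A.5 Proof for Theorem 2

Put $\omega=\sqrt{\pi/2}$. A square contains its inscribed disc, so $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. Equivalently, $2\Phi(1-\Phi)\le\omega\Phi'$. For a nondecreasing $C^1$ function $q$ and independent standard normals $\epsilon,\epsilon'$, this gives the one-dimensional Cheeger-type inequality
$$
\mathbb E|q(\epsilon)-q(\epsilon')|=\int2\Phi(1-\Phi)\,q'\le\omega\,\mathbb Eq'(\epsilon).\tag{16}
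$$

**The oracle inequality.** First suppose that $\psi$ is smooth. For $\eta>0$, let $\mathbf t^\eta(\mathbf y)$ minimize $\sum_i\psi(t_i-y_i)+\eta\|\mathbf t\|_2^2$ over $\mathrm{col}(\mathbf Z)$. Comparison with $\mathbf t=0$ shows that $\|\mathbf t^\eta\|_2\le\sqrt N/\eta$. With $\mathbf U=\mathbf U(Z)$ and $\mathbf D=\operatorname{diag}(\psi''(t_i^\eta-y_i))$, the implicit function theorem gives
$$
\frac{\partial\mathbf t^\eta}{\partial\mathbf y}=\mathbf U(\mathbf U^\top\mathbf D\mathbf U+2\eta\mathbf I)^{-1}\mathbf U^\top\mathbf D.
$$
This matrix has nonnegative diagonal entries and trace at most $d$.

Let $\mathbf y^{(i)}$ be $\mathbf y$ with $y_i$ replaced by an independent copy $y_i'$. By exchangeability, the Lipschitz property, and (16) applied conditionally on the other labels,
$$
\begin{aligned}
N\,\mathbb E\mathcal R(\mathbf t^\eta)-\mathbb E\sum_i\psi(t_i^\eta-y_i)
&=\sum_i\mathbb E\big[\psi(t_i^\eta(\mathbf y)-y_i')-\psi(t_i^\eta(\mathbf y^{(i)})-y_i')\big]\\
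&\le\omega\sum_i\mathbb E\frac{\partial t_i^\eta}{\partial y_i}\le\omega d.
\end{aligned}
$$
Hence, for every fixed $\mathbf t\in\mathcal F$,
$$
\mathbb E\mathcal R(\mathbf t^\eta)\le\mathcal R(\mathbf t)+(\eta\|\mathbf t\|_2^2+\omega d)/N.
$$
A general $\psi$ is the uniform limit of its mollifications, which are convex and 1-Lipschitz. The penalized minimizers converge by strong convexity, so Fatou's lemma extends the last inequality to $\psi$. As $\eta\downarrow0$, $\mathbf t^\eta$ converges to the least-norm minimizer. A second application of Fatou's lemma proves (4).

**The clean-label bound.** Let $\psi$ be even, with $\psi(0)=0$ without loss of generality. Then $\psi(u)=\int(|u|-a)_+\,\mu(da)$ for a measure $\mu$ on $[0,\infty)$ of mass at most 1. Let $h_a$ be the function $h$ for the loss $(|u|-a)_+$. It is even, and for $u\ge0$,
$$
h_a'(u)=\mathbb P(-u-a<\epsilon<u-a).
$$
This interval has length $2u$, and it contains $(a-u,u-a)$ when $u\ge a$. Thus $h_0'((u-a)_+)\le h_a'(u)\le h_0'(u)$. Integrate in $u$ and then in $a$. Jensen's inequality for the convex function $h_0$, which vanishes at 0, gives
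$$
h_0(\psi(u))\le h(u)\le h_0(u).
$$
The function $h_0(\sqrt{\cdot})$ is concave, because $h_0'(x)/x$ decreases on $(0,\infty)$. Apply (4) with the projection of $\mathbf y_0$ as comparator, and use Jensen's inequality on both sides:
$$
h_0(\mathcal E)\le h_0(\rho)+\omega d/N.
$$
Since $h_0$ is superadditive on $[0,\infty)$, it follows that $h_0((\mathcal E-\rho)_+)\le\omega d/N$.

Finally, we show that $h_0(x)\ge\sqrt{x^2+\omega^2}-\omega$. The function $h_0'(x)-x/\sqrt{x^2+\omega^2}$ vanishes at $0$ and at $\infty$. Its derivative has the sign of $3\log(1+2x^2/\pi)-x^2$, which is first positive and then negative on $(0,\infty)$. The function is therefore nonnegative there, and integration proves the inequality. We conclude that
$$
(\mathcal E-\rho)_+^2\le\omega^2\big[(1+d/N)^2-1\big],
$$
which is (5). The average-case statement follows from (1). $\square$

### A.6 Proof for Claim 2

**(a)** For $k\in[0,1/2]$, take $\phi(t,y)=(|t-y|+k(t-y))/(1+k)$. This loss is admissible, with $\kappa=k/\sqrt{1+k^2}$.

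Split the products into $d$ blocks of even size $n=N/d$, and let the columns of $\mathbf Z$ be the block indicators. Let $\mathbf X$ be a single column $\mathbf x\in\{\pm1\}^N$ that sums to zero on each block, and let $\Sigma=N\bar\rho^2$. Then $\mathbf U(X)^\top\mathbf U(Z)=0$, and $\mathbf y_0=a\mathbf x$ with $a\sim\mathcal N(0,\bar\rho^2)$.

Condition on $a$. Predicting $t$ on a block has average clean loss
$$
\frac{\max\{|t|,|a|\}+kt}{1+k}\ge\frac13\max\{|t|,|a|\}.
$$
Suppose $|a|\le1$, and put $\Psi(t)=\sum_i\operatorname{sgn}(t-y_i)$, summed over the block. The variable $\Psi(0)$ is symmetric, with variance at least $cn$ and fourth moment at most $Cn^2$. By the Paley–Zygmund inequality, $\mathbb P(\Psi(0)\ge c_1\sqrt n)\ge c_1$ for a universal $c_1>0$.

For $r>0$, the variable $\Psi(0)-\Psi(-r)$ is nonnegative with mean at most $nr$. Take $r=\frac{c_1}2(k+c_1/\sqrt n)$. By Markov's inequality, $\Psi(-r)+kn>0$ with probability at least $c_1/2$. On this event, every minimizer on the block is at most $-r$. Therefore
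$$
\mathcal E\ge c\big(|a|+k+\sqrt{d/N}\big).
$$
For $|a|>1$, the same bound follows from $\mathcal E\ge|a|/3$.

For the model trained on $\mathbf X$, the identity $\sum_ix_i=0$ makes the linear part of $\phi$ constant in training and zero in evaluation. Theorem 1 for the absolute loss then bounds its excess loss by $C/\sqrt N$. Averaging over $a$ and choosing $d_0$ large enough proves (a).

**(b)** Let $m(t,y)=\mathbb E\,\partial\phi(t,y+\epsilon)$. The function $y\mapsto m(y,y)$ is right-continuous and not identically zero, so it is nonzero on an interval. The discontinuities of the monotone function $m(\cdot,y)$ form a countable set. This set does not depend on $y$, because Gaussian shifts have the same null sets.

Choose $y$ in the interval and outside this set. For some $r>0$, the numbers $m(y-r,y)$ and $m(y+r,y)$ have the same nonzero sign. Take $\mathbf Z=\mathbf 1$ and $\mathbf y_0=y\mathbf 1$. By the law of large numbers, with probability tending to 1 the training loss is strictly monotone on $[y-r,y+r]$. On that event, the excess clean loss is at least $\min\{\delta(r),\delta(-r)\}>0$.

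**(c)** Take $\phi(t,y)=\operatorname{dist}(t-y,\mathbb Z\cap[-M,M])$ and $\mathbf y_0=0$. Let $\mathbf Z$ be one column with rationally independent entries. By Kronecker's theorem, the multiples of this column are dense modulo $\mathbb Z^N$. The minimal training loss therefore decreases to 0 as $M\to\infty$, and so does its expectation by dominated convergence. Since
$$
\phi(\hat t_i,0)\ge\operatorname{dist}(\epsilon_i,\mathbb Z)-\phi(\hat t_i,\epsilon_i),
$$
we have $\mathcal E\ge\frac12\mathbb E\operatorname{dist}(\epsilon,\mathbb Z)$ for all sufficiently large $M$. $\square$
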